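# The Rank–Order Tradeoff in Moment-SoS Tensor Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a logarithmic factor, the relaxation order that the Moment-SoS hierarchy needs to recover almost every positive symmetric tensor decomposition of a given rank. The objective is any polynomial chosen independently of the tensor. For tensors of fixed even order $2k\ge4$, dimension $n+1$ and rank $\binom{n+k}{k}-c$ with $c>n$, the order needed lies between constant multiples of $\Lambda/\log(2c/n)$ and $\Lambda$, where $\Lambda=(n^k/c)^{1/(k-1)}$. In this range, it stays bounded as $n$ grows if and only if the rank stays below $(1-\varepsilon)\binom{n+k}{k}$ for some $\varepsilon>0$. The lower bounds hold on nonempty open sets of decompositions for which the underlying moment problem has exactly one feasible measure. They also apply to randomly drawn objectives. For the trace objective, they give an error independent of the dimension.

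**Key words.** Generalized moment problem, Moment-SoS hierarchy, finite convergence, degree lower bounds, symmetric tensor decomposition

**MSC codes.** 90C22, 44A60, 15A69, 14P10

&nbsp;

Decomposing a symmetric tensor of order $d$ with positive weights amounts to finding an atomic measure from its moments of degree at most $d$. Adding a linear objective turns this into a Generalized Moment Problem (GMP), which can be approached by a hierarchy of semidefinite relaxations. Nie [17] and Huang, Nie and Wang [12] use generic sums of squares as objectives. Skau and Szanto [19] study trace minimization.

Gamertsfelder and Mourrain [8] apply their convergence analysis of the GMP to this problem, and state an error bound $\kappa\ell^{-2}$ at large relaxation order $\ell$. In their experiments the hierarchy is exact at a finite order. They ask when finite convergence occurs at low orders [8, Section 4].

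For $d=2k$, the natural scale for the rank $r$ is the size $N=\binom{n+k}{k}$ of the middle catalecticant matrix. If $r\le N-n-1$, the kernel of this matrix determines a generic decomposition [13]. Kang and Yang [14] recover generic positive decompositions by semidefinite programs of polynomial size, for ranks up to a fraction of $N$ that is smaller than $1/2$. Shi, Lindberg and Kileel [18] obtain efficient decompositions by moment matrix extension. Closer to $N$, Gesmundo, Kayser and Telen [9] relate the cost of algebraic methods to the Hilbert function of the ideal generated by the kernel, which they conjecture in general and determine in many cases.

The related lower bounds that we know of concern other problems or other models: polynomial optimization [3], random constraint satisfaction [15], and low-degree estimators for random tensors [20]. Closest to our results is the work of Hsieh and Kothari [11]. They show that sums of squares refute $c$ random equations of degree $k$ in degree $O_k((n^k/c)^{1/(k-1)})$. They support the sharpness of this bound in the low-degree polynomial model, and by a degree-4 SoS lower bound for quadrics.

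We prove that the same quantity governs tensor decomposition, with unconditional lower bounds at growing order. Throughout,
$$
k,n\ge2,\qquad d=2k,\qquad r=N-c,\qquad n<c<N,\qquad \Lambda=(n^k/c)^{1/(k-1)}.
$$
With a constant $a_k>0$ specified in Appendix B, put
$$
\ell_-=\max\Big\{\frac{a_k\Lambda}{\log_2(2c/n)},\ \frac12\Lambda^{(k-1)/k^2}\Big\},\qquad
\ell_+=2(k-1)\min\{n,\lceil4\Lambda\rceil\}+2 .
$$
Relaxation orders are even. We write $\mathfrak p^*$ for the value of the GMP on the unit ball, and $\mathfrak p^*_\ell$ for the value of its relaxation.

**Theorem A.** (See Theorem 4.1.) *Let $\Psi$ be any objective with $d<\deg\Psi\le\ell\le\ell_-$. There is a nonempty open set of positive decompositions of rank $r$ for which the GMP has a single feasible measure and*
$$\mathfrak p^*_\ell<\mathfrak p^*.$$

**Theorem B.** (See Theorem 1.3.) *For a generic positive decomposition of rank $r$ and every $\ell\ge\ell_+$, the relaxation of order $\ell$ has a single feasible point.*

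Theorem A is the main result, and Theorem B shows that it is nearly sharp. For fixed $k$ and $c=n^{\beta+o(1)}$, the order needed to recover almost every decomposition is $n^{(k-\beta)/(k-1)+o(1)}$. Relaxations of polynomial size suffice exactly when $r/N$ stays away from $1$ (Corollary 4.2). For the trace objective, the error can exceed a constant independent of $n$ at all orders up to $\ell_-$.

The difficulty in Theorem A is that the kernel of a generic catalecticant vanishes only at the $r$ atoms, so there is no second measure from which to build a pseudo-moment sequence. We construct special configurations whose kernel has many more real zeros. Although this kernel has dimension $c>n$, it behaves like a regular sequence up to degree $\ell$. When the atoms move, the extra zeros disappear, but the measures on them survive as pseudo-moment sequences.

Section 1 sets up the relaxations and proves Theorem B. Section 2 reduces the lower bound to the existence of certain systems of forms, which are constructed in Section 3. Section 4 draws the consequences for tensors. Two elementary lemmas and a probabilistic estimate are proved in the appendices.

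## 1. The moment problem for positive decompositions

Let $S$ be the closed unit ball of $\mathbb R^n$. Let $\mathcal R_s$ be the space of real polynomials of degree at most $s$ on $\mathbb R^n$, with $\mathcal R_s=0$ for $s<0$. A *decomposition* is a measure
$$\mu=\sum_{i=1}^r\omega_i\delta_{\xi_i},\qquad(\xi,\omega)\in S^r\times\mathbb R_{>0}^r .$$
The words *open* and *almost every* refer to the parameters $(\xi,\omega)$. *Generic* means that $\xi$ lies outside a proper algebraic subset.

Up to multinomial factors, the coefficients of the tensor $\sum_i\omega_i(1+\langle\xi_i,x\rangle)^d$ are the moments of $\mu$ of degree at most $d$. Given a polynomial $\Psi$ of degree greater than $d$, the GMP of [8, Section 3.1] is
$$
\mathfrak p^*=\min\{\langle\nu,\Psi\rangle:\ \nu\in\mathcal M_+(S),\ \nu=\mu\text{ on }\mathcal R_d\},\tag{1.1}
$$
where $\mathcal M_+(S)$ is the cone of positive measures on $S$. For even $\ell\ge\deg\Psi$, let $\mathcal L_\ell$ be the cone of functionals $\lambda\in\mathcal R_\ell^*$ such that
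$$
\langle\lambda,q^2\rangle\ge0\quad(q\in\mathcal R_{\ell/2}),\qquad
\langle\lambda,(1-\|x\|^2)q^2\rangle\ge0\quad(q\in\mathcal R_{\ell/2-1}).
$$
The relaxation of order $\ell$ is
$$
\mathfrak p^*_\ell=\min\{\langle\lambda,\Psi\rangle:\ \lambda\in\mathcal L_\ell,\ \lambda=\mu\text{ on }\mathcal R_d\}.\tag{1.2}
$$
It *recovers* $\mu$ if the restriction of $\mu$ to $\mathcal R_\ell$ is its only minimizer. The *trace objective* is $\Psi=\sum_{|\alpha|\le d'}x^{2\alpha}$, where $2d'>d$.

The kernel of the middle catalecticant and its multiples are denoted by
$$
W(\xi)=\{q\in\mathcal R_k:q(\xi_1)=\dots=q(\xi_r)=0\},\qquad
J_s(\xi)=\operatorname{span}\big(W(\xi)\,\mathcal R_{s-k}\big).
$$
We call $\xi$ *independent* if the $r$ evaluations are linearly independent on $\mathcal R_k$, that is, if $\dim W(\xi)=c$. The catalecticant then has rank $r$, and so does the tensor.

### 1.1. Exactness at high order

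We use two known results.

**Theorem 1.1** (Flat extension [7, 16]). *Let $\lambda\in\mathcal R_{2s}^*$. Suppose that the bilinear form $(p,q)\mapsto\langle\lambda,pq\rangle$ is positive semidefinite on $\mathcal R_s$ and has the same rank on $\mathcal R_{s-1}$. Then $\lambda$ is represented by a finitely supported positive measure on $\mathbb R^n$.*

**Theorem 1.2** (Trisecant lemma [5, Proposition 2.6]). *Let $V\subset\mathbb P^M(\mathbb C)$ be an irreducible variety contained in no hyperplane, and let $r\le M-\dim V$. The span of $r$ general points of $V$ meets $V$ only in those points.*

Apply Theorem 1.2 to the $k$th Veronese variety, with $M=N-1$. Since $c>n$, the only common zeros of $W(\xi)$ for generic $\xi$ are $\xi_1,\dots,\xi_r$.

**Theorem 1.3.** *For generic $\xi$ and all positive weights, $\xi$ is independent, $\mu$ is the only feasible measure of (1.1), and its restriction is the only feasible point of (1.2) for every even $\ell\ge\ell_+$.*

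*Proof.* Let $b=\min\{n,\lceil4\Lambda\rceil\}$ and $s=(k-1)b+1=\ell_+/2$. Split the variables into $b$ groups of size at most $\lceil n/b\rceil$. Let $\mathcal B$ be the set of exponents of degree $k$ that are supported in a single group. If $b=n$, then $|\mathcal B|=n\le c$. Otherwise
$$|\mathcal B|\le b(2n/b)^k\le 2^kn^k/(4\Lambda)^{k-1}\le c.$$
We can therefore choose $r$ points of $\{\alpha\in\mathbb N^n:|\alpha|\le k\}\setminus\mathcal B$.

The polynomial $\prod_i\prod_{0\le h<\beta_i}(x_i-h)$ is nonzero at $\alpha\in\mathbb N^n$ exactly when $\alpha\ge\beta$ coordinatewise. Hence the chosen points are independent, and for each $\beta\in\mathcal B$ their space $W$ contains a polynomial with leading form $x^\beta$. Every monomial of degree $s$ is divisible by such an $x^\beta$. Thus
$$\mathcal R_s=J_s(\xi)+\mathcal R_{s-1}.\tag{1.3}$$
Independence together with (1.3) is a Zariski open condition on $(\mathbb R^n)^r$, so it holds generically. Multiplication by variables extends (1.3) to every larger $s$.

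Fix a generic $\xi$. A positive measure that agrees with $\mu$ on $\mathcal R_d$ annihilates $q^2$ for all $q\in W(\xi)$. It is thus supported on the $\xi_i$, and it equals $\mu$ by independence.

Now let $\lambda$ be feasible in (1.2), and let $K$ be the kernel of its bilinear form on $\mathcal R_{\ell/2}$. Then $W(\xi)\subset K$. If $q\in K$ and $\deg q<\ell/2$, then
$$0\le\langle\lambda,(1-\|x\|^2)q^2\rangle=-\sum_i\langle\lambda,(x_iq)^2\rangle,$$
so each $x_iq$ lies in $K$. It follows that $J_{\ell/2}(\xi)\subset K$. By (1.3), Theorem 1.1 applies, and the representing measure is $\mu$. ∎

## 2. Pseudo-moments on open sets of decompositions

### 2.1. Pinning and hard systems

Let $V$ be a finite-dimensional space of real functions on a set $Y$. A finite subset $A\subset Y$ *pins $Y$ for $V$* if every $p\in V$ that is nonnegative on $Y$ and zero on $A$ is zero on $Y$.

**Lemma 2.1.** *Suppose that $A$ pins $Y$ for $V$. There is a finite set $E_1$, with $A\subset E_1\subset Y$, such that every finite $E$ with $E_1\subset E\subset Y$ has two properties:*

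1. *$A$ pins $E$ for $V$;*
2. *some signed measure on $E$ annihilates $V$ and is positive at each point of $E\setminus A$.*

*Proof.* See Appendix A. ∎

Let $P=\mathbb R[X_1,\dots,X_n]$, and let $P_j$ be its space of forms of degree $j$.

**Definition 2.2.** Let $\ell\ge2k$. Forms $f_1,\dots,f_c\in P_k$, with zero set $Y\subset\mathbb R^n$, are an *$\ell$-hard system* if the following conditions hold.

- **(H1)** Every form of degree at most $\ell$ that vanishes on $Y$ belongs to $(f_1,\dots,f_c)$.
- **(H2)** If $p$ is a form of degree at most $\ell-k$ and $pf_i\in(f_1,\dots,f_{i-1})$, then $p\in(f_1,\dots,f_{i-1})$.
- **(H3)** For $1\le j\le k$, there is a set $A_j\subset Y\setminus\{0\}$ that contains a multiple of the first basis vector $e_1$ and pins $Y$ for $P_{2j}$. Moreover $|A_j|\le\dim P_j$ for $j<k$, and $|A_k|\le\dim P_k-c$.

### 2.2. From measures to pseudo-moments

Fix a norm on $\mathcal R_\ell$, and use the dual norm for functionals and measures.

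**Proposition 2.3.** *Let $\ell>d$ be even, and suppose that an $\ell$-hard system of $c$ forms exists. Let $\mu_0,\nu_1,\nu_2$ be finitely supported positive measures that agree on $\mathcal R_d$. Suppose that all their atoms lie on one line and in the interior of $S$, and that $\mu_0$ has exactly $k+1$ atoms.*

*For every $\varepsilon>0$, there is a nonempty open set of decompositions $\mu$ of rank $r$ such that:*

1. *$\|\mu-\mu_0\|<\varepsilon$;*
2. *for $i=1,2$, problem (1.2) has a feasible point $\lambda_i$ that vanishes on $J_\ell(\xi)$ and satisfies $\|\lambda_i-\nu_i\|<\varepsilon$.*

*Proof.* There are four steps.

**1. A special configuration.** By Lemma 2.1 and finite dimensionality, there is a finite set $E\subset Y\setminus\{0\}$, containing all the $A_j$, such that (H1) and (H3) hold with $E$ in place of $Y$. Choose a linear form $L$ with no zero on $E$, and rescale the points of $E$ into the hyperplane $L=1$. This preserves the zeros of forms and the signs of forms of even degree.

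Take affine coordinates $y\in\mathbb R^{n-1}$ on this hyperplane, with origin at the multiple of $e_1$. They identify $P_s$ with the polynomials of degree at most $s$ in $y$. Every $A_j$ now contains $0$, and we put $A_0=\{0\}$.

Choose affine coordinates $(t,y)$ on the space containing $S$ so that the three given measures are supported on $(-1,1)\times\{0\}$, and so that
$$\Omega=(-1,1)\times E$$
lies in the interior of $S$. The second requirement is met by taking the coordinate vectors for $y$ short enough. Let $(t_j,0)$, for $0\le j\le k$, be the atoms of $\mu_0$, and set
$$Z=\bigcup_{j=0}^k\{t_j\}\times A_j .$$
By (H3), $|Z|\le\sum_{j=0}^k\dim P_j-c=r$.

We claim that $Z$ pins $\Omega$ for $\mathcal R_d$. Let $p\in\mathcal R_{2k}$ be nonnegative on $\Omega$ and zero on $Z$. By (H3), $p(t_k,\cdot)$ vanishes on $E$. Since $t_k$ is an interior point of $(-1,1)$, so does $\partial_tp(t_k,\cdot)$. Taylor expansion in $t$ gives $p=(t-t_k)^2p'$ on $\Omega$, with $p'\in\mathcal R_{2k-2}$. The polynomial $p'$ is nonnegative on $\Omega$ and vanishes on $\{t_j\}\times A_j$ for $j<k$. Repeating the argument, we reach a constant that vanishes at $(t_0,0)$. This proves the claim.

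Regard the $f_i$ as polynomials in $y$. Expanding in powers of $t$ and using (H1), we obtain
$$
\{p\in\mathcal R_s:p|_{\Theta\times E}=0\}=\sum_if_i\,\mathcal R_{s-k}\qquad(s\le\ell)\tag{2.1}
$$
for every $\Theta\subset(-1,1)$ with more than $\ell$ elements.

If $q\in\mathcal R_k$ vanishes on $Z$, the claim applied to $q^2$ shows that $q$ vanishes on $\Omega$. So $q$ lies in the span of the $f_i$. This forces $|Z|\ge N-c$. Hence $|Z|=r$, the configuration $Z$ is independent, and the $f_i$ form a basis of $W(Z)$. In particular, the space in (2.1) is $J_s(Z)$.

**2. Measures with large support.** Lemma 2.1 gives a finite set $\Theta\subset(-1,1)$, containing the $t_j$ and with $|\Theta|>\ell$, and a signed measure $\eta$ on $\Theta\times E$ that annihilates $\mathcal R_d$ and is positive outside $Z$. Put $\zeta=\sum_{z\in Z}\delta_z$. Scale $\eta$ so that $\zeta+\eta$ is positive at every point of $\Theta\times E$. For small $\delta>0$, the measures
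$$\bar\mu=\mu_0+\delta\zeta,\qquad\bar\nu_i=\nu_i+\delta(\zeta+\eta)$$
are within $\varepsilon/2$ of $\mu_0$ and $\nu_i$, and they agree on $\mathcal R_d$. The support of $\bar\mu$ is $Z$. The support of $\bar\nu_i$ contains $\Theta\times E$ and lies in $\Omega$.

**3. Continuity of the spaces $J_s(\xi)$.** For $\xi$ near $Z$, the space $W(\xi)$ has a basis $f_1(\xi),\dots,f_c(\xi)$ that depends continuously on $\xi$ and equals $f_1,\dots,f_c$ at $Z$. Put $J^m_s=\sum_{i\le m}f_i(\xi)\mathcal R_{s-k}$. Multiplication by $f_m(\xi)$ maps $\mathcal R_{s-k}/J^{m-1}_{s-k}$ onto $J^m_s/J^{m-1}_s$. Therefore
$$
\dim J^m_s\le\dim J^{m-1}_s+\dim\mathcal R_{s-k}-\dim J^{m-1}_{s-k}.\tag{2.2}
$$
At $\xi=Z$ and for $s\le\ell$, this map is injective, by (H2) applied to each coefficient in $t$. So (2.2) is an equality there.

By induction on $m$, the right side is constant near $Z$. The left side is lower semicontinuous, so it is also constant near $Z$. Thus, for $s\le\ell$, the space $J_s(\xi)$ has constant dimension near $Z$ and varies continuously.

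**4. Moving the atoms.** By (2.1), $J_\ell(Z)\cap\mathcal R_s=J_s(Z)$ for $s\le\ell$. We can therefore choose nested subspaces $C_0\subset\dots\subset C_\ell$ with $\mathcal R_s=J_s(Z)\oplus C_s$. By Step 3, $\mathcal R_s=J_s(\xi)\oplus C_s$ for all $\xi$ near $Z$.

For a decomposition $\mu$ with parameters near those of $\bar\mu$, define
$$
\lambda_i=0\ \text{ on }J_\ell(\xi),\qquad\lambda_i=\bar\nu_i+\mu-\bar\mu\ \text{ on }C_\ell .
$$
This functional depends continuously on the parameters, and equals $\bar\nu_i$ when $\mu=\bar\mu$. It agrees with $\mu$ on $C_d$ and on $J_d(\xi)$, hence on $\mathcal R_d$.

Let $g$ be $1$ or $1-\|x\|^2$, and put $s=(\ell-\deg g)/2$. The bilinear form $\langle\lambda_i,gpq\rangle$ on $\mathcal R_s$ has $J_s(\xi)$ in its kernel. When $\mu=\bar\mu$, it is positive definite on $C_s$, by (2.1) and because $g>0$ on $\Omega$. It remains positive definite on $C_s$ for nearby parameters. Hence $\lambda_i\in\mathcal L_\ell$ on a neighborhood of $\bar\mu$. Shrinking this neighborhood gives the norm bounds. ∎

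## 3. Construction of hard systems

We repeatedly use the following standard fact, which is proved by letting $x$ run along a monomial curve.

**(V)** Let $\sum_{\beta\in\Gamma}a_\beta x^\beta$ be a Laurent polynomial that is nonnegative wherever all coordinates are nonzero. If $\beta$ is a vertex of the convex hull of $\Gamma$, then $a_\beta\ge0$, and $a_\beta=0$ unless all entries of $\beta$ are even.

### 3.1. Block systems

A *block form* is a sum $f=\sum_BX^B$, where $X^B=\prod_{i\in B}X_i$ and $B$ ranges over at least two pairwise disjoint $k$-subsets of $\{1,\dots,n\}$. These subsets are the *blocks* of $f$, and their union is $\operatorname{var}f$.

A *block system* is a finite family $\mathcal F$ of block forms in which no block of one form is contained in the variable set of another. Its forms share no monomial, so they are linearly independent. Its real zero set is denoted by $Y$.

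For a set $T$ of variables, let $\mathcal F_T=\{f\in\mathcal F:\operatorname{var}f\subset T\}$, and let $\pi_T$ set the variables outside $T$ to zero. We call $T$

- *closed* if every form with a block inside $T$ belongs to $\mathcal F_T$;
- *tame* if it is closed and every subfamily of $\mathcal F_T$ generates a prime ideal of $\mathbb R[X_i:i\in T]$ that is the vanishing ideal of its real zeros;
- *triangular* if it is closed and $\mathcal F_T$ can be ordered so that each form has a block, its *pivot*, disjoint from the variables of all earlier forms.

For closed $T$, each $\pi_Tf$ is $f$ or $0$, and $Y\cap\mathbb R^T$ is the zero set of $\mathcal F_T$ in $\mathbb R^T$. Reducing low-degree questions to small closed sets is an idea from proof complexity, due to Alekhnovich and Razborov [1]. A closure operation is also central in [15], where a similar logarithmic loss occurs.

**Lemma 3.1.** *Let $\mathcal F$ be a block system.*

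1. *Let $I$ be generated by a subfamily of $\mathcal F$, and let $p\in P_s$. If every set of at most $s$ variables lies in a closed set $T$ with $\pi_Tp\in I$, then $p\in I$.*
2. *If every set of at most $\ell$ variables lies in a tame set, then (H1) and (H2) hold.*

*Proof.* (1) Choose $p'\in(p+I)\cap P_s$ with the fewest monomials. If $p'\ne0$, take $T$ as in the hypothesis for the variables of one of these monomials. Since $\pi_TI\subset I$, we have $\pi_Tp'\in I$. Then $p'-\pi_Tp'$ contradicts the choice of $p'$.

(2) If $p$ vanishes on $Y$, then $\pi_Tp\in(\mathcal F_T)$ for every tame $T$. Part (1) gives (H1).

For (H2), let $I=(f_1,\dots,f_{i-1})$ and suppose that $pf_i\in I$. Given at most $\ell-k$ variables, take a tame set $T$ that contains them and one block of $f_i$. Then $\pi_Tf_i=f_i$. The product $(\pi_Tp)f_i$ lies in the ideal generated by $\mathcal F_T\cap\{f_1,\dots,f_{i-1}\}$. This ideal is prime and does not contain $f_i$. So $\pi_Tp\in I$, and part (1) applies. ∎

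If $T$ is triangular, the pair $(T,\mathcal F_T)$ can be built from the empty pair by steps of two kinds:

- **(a)** add one new variable $x$;
- **(b)** add $k$ new variables $x_1,\dots,x_k$ and a form $f=x_1\cdots x_k+g(y)$, where $y$ denotes the old variables.

Indeed, take the forms in order, and add the missing non-pivot variables of each form before its pivot. Add the unused variables at the end.

In step (b), every polynomial is congruent modulo $f$ to one of the shape
$$p=\sum_{\gamma\in\mathbb N^k,\ \min\gamma=0}h_\gamma(y)\,x^\gamma.\tag{3.1}$$
The substitution $x_1=-g/(x_2\cdots x_k)$ turns it into
$$\tilde p=\sum_\gamma(-g)^{\gamma_1}h_\gamma\prod_{i\ge2}x_i^{\gamma_i-\gamma_1}.\tag{3.2}$$
Different $\gamma$ give different Laurent monomials in (3.2).

**Lemma 3.2.** *Every triangular set is tame.*

*Proof.* Subfamilies inherit the ordering and the pivots. It thus suffices to show that both steps preserve the property of being a prime vanishing ideal. This is clear for (a).

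In (b), let $I$ and $I'$ be the old and new ideals. We have $g\notin I$, because $g$ has degree $k$ and its monomials occur in no earlier form. If $p$, written as in (3.1), vanishes on the new zero set, then every coefficient of $\tilde p$ vanishes on the old zero set and so lies in $I$. If every coefficient of $\tilde p$ lies in $I$, then every $h_\gamma$ does, since $I$ is prime, and hence $p\in I'$.

So $I'$ is the vanishing ideal of the new zero set. It is also the kernel of the substitution map into the domain $(\mathbb R[y]/I)[x_2^{\pm1},\dots,x_k^{\pm1}]$, and is therefore prime. ∎

### 3.2. Pinning a block system

For $1\le j<k$, let $A_j=\{\alpha\in\mathbb N^n:|\alpha|=j\}$.

For distinct blocks $B,B'$ of the same form, let $z_{B,B'}$ be the indicator vector of $B\cup B'$, with the sign changed at the smallest index of $B$. Fix one block $B_f$ of each form $f$. Let $A_k$ consist of

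- the vectors $\alpha\in\mathbb N^n$ with $|\alpha|=k$ that are not indicators of blocks;
- the vectors $z_{B_f,B'}$, for each $f$ and each other block $B'$ of $f$.

The sets $A_j$ and all the points $z_{B,B'}$ lie in $Y$, and $je_1\in A_j$. Each form removes one more point than it adds, so $|A_k|\le\dim P_k-|\mathcal F|$. For (H3), only the pinning property remains to be checked.

**Lemma 3.3.** *Let $j\ge1$. A nonnegative form of degree $2j$ on $\mathbb R^m$ that vanishes on $\{\alpha\in\mathbb N^m:|\alpha|=j\}$ is zero.*

*Proof.* See Appendix A. ∎

**Lemma 3.4.** *Let $1\le j\le k$, and let $p\in P_{2j}$ be nonnegative on $Y$ and zero on $A_j$. Then $p$ vanishes on $Y\cap\mathbb R^T$ for every triangular set $T$.*

*Proof.* We first prove a claim by induction on the steps (a) and (b).

*Claim.* Consider a block system built by these steps. Let $p$ be a form of degree $2j$, with $0\le j\le k$, that is nonnegative on its zero set. Suppose that

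- (i) the coefficient of $X^{2\alpha}$ in $p$ is zero unless $\alpha$ is the indicator of a block;
- (ii) if $j=k$, then $p(z_{B,B'})=0$ for each pivot $B$ and each other block $B'$ of the same form.

Then $p$ vanishes on the zero set.

With no variables, $p$ is a constant, which is zero by (i). For the induction step, let $Y_0$ and $Y_1$ be the old and new zero sets.

*Step (a).* Write $p=\sum_eh_e(y)x^e$. If $p$ does not vanish on $Y_1=Y_0\times\mathbb R$, take the largest $e$ for which $h_e$ does not vanish on $Y_0$. By (V), $e$ is even and $h_e\ge0$ on $Y_0$. The form $h_e$ inherits (i). Condition (ii) is inherited if $e=0$, and is empty otherwise. This contradicts the induction hypothesis.

*Step (b).* Reduce $p$ to the shape (3.1). This does not change its values on $Y_1$. It also preserves (i): each monomial in a multiple of $f$ is divisible by some $X^B$, and for $|\alpha|\le k$ the monomial $X^{2\alpha}$ is divisible by $X^B$ only if $\alpha$ is the indicator of $B$.

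Let $\Gamma$ be the set of $\gamma$ for which $h_\gamma$ does not vanish on $Y_0$. Suppose that $\Gamma\not\subset\{0\}$. The elements of $\Gamma$ have distinct images in $\mathbb R^k/\mathbb R(1,\dots,1)$, and some $\gamma\ne0$ gives a vertex of the convex hull of these images. Renumber the $x_i$ so that $\gamma_1=0$.

For each $y\in Y_0$, the Laurent polynomial (3.2) is nonnegative, and its coefficient at this vertex is $h_\gamma(y)$. By (V), $\gamma$ is even and $h_\gamma\ge0$ on $Y_0$. No monomial $x^{\gamma/2}y^\alpha$ is a block monomial, because it contains some $x_i$ and omits $x_1$. So $h_\gamma$ has no square monomial, and its degree is even and less than $2k$. By induction it vanishes on $Y_0$, a contradiction.

Thus $p=h_0$ on $Y_1$. The projection $Y_1\to Y_0$ is onto, so $h_0\ge0$ on $Y_0$. It remains to check that $h_0$ satisfies (i) and (ii) for the old system. This is immediate for $j<k$, so let $j=k$.

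The points in (ii) for the old forms, extended by $x=0$, lie in $Y_1$. Hence $h_0$ vanishes at them. For (i), we must show that the coefficient of $(X^{B'})^2$ is zero for each block $B'$ of $g$. We have $\mathbb R^{B'}\subset Y_0$, so the restriction of $h_0$ to $\mathbb R^{B'}$ is nonnegative. Its only possible square monomial is $(X^{B'})^2$. By (V), it equals $a(X^{B'})^2$ for some constant $a$. With $B$ the new pivot, $a=p(z_{B,B'})=0$. The induction hypothesis now applies to $h_0$, and the claim follows.

Now let $p$ be as in the lemma. Suppose that $|\alpha|=j$ and that $\alpha$ is not the indicator of a block. Its support $U$ contains no block. So $\mathbb R^U\subset Y$, and $A_j$ contains every vector of $\mathbb N^U$ with sum $j$. By Lemma 3.3, $p$ vanishes on $\mathbb R^U$. This gives (i).

Apply the claim to each single form $f$ on $\mathbb R^{\operatorname{var}f}$, with pivot $B_f$. It shows that $p$ vanishes on $Y\cap\mathbb R^{\operatorname{var}f}$. So (ii) holds for every choice of pivots. Finally, apply the claim to $\mathcal F_T$ and $\pi_Tp$. ∎

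### 3.3. Two families of hard systems

The first family is sparse and random.

**Lemma 3.5.** *If $2k\le\ell\le a_k\Lambda/\log_2(2c/n)$, there is a block system of $c$ forms in which every set of at most $\ell$ variables lies in a triangular set.*

*Proof.* See Appendix B. ∎

This lemma gives nothing when $c$ is close to $n^k$. In that range we use the Lovász–Saks–Schrijver ideals of hypergraphs, studied in [6, 10]. Their primality is proved below by a singular locus estimate in the manner of Birch [2].

**Theorem 3.6.** *If $2k\le\ell\le\ell_-$, an $\ell$-hard system of $c$ forms exists.*

*Proof.* Suppose first that $\ell\le a_k\Lambda/\log_2(2c/n)$, and take the system of Lemma 3.5. Lemmas 3.1 and 3.2 give (H1) and (H2). If $p\in P_{2j}$ is nonnegative on $Y$ and zero on $A_j$, Lemmas 3.2 and 3.4 show that $\pi_Tp\in(\mathcal F)$ for every triangular $T$. By Lemma 3.1, $p\in(\mathcal F)$. This proves (H3).

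Suppose now that $\ell\le\frac12\Lambda^{(k-1)/k^2}$. Put
$$w=2\binom\ell k+1\le\ell^k,\qquad v=\lfloor n/w\rfloor.$$
Then $n/w\ge2^kc^{1/k}\ge2kc^{1/k}$, so $v\ge kc^{1/k}$ and $\binom vk\ge(v/k)^k\ge c$.

Arrange $vw$ of the variables as a matrix $(X_{i,s})$ with $v$ rows and $w$ columns. Count each remaining variable as a row of its own. For $c$ distinct $k$-subsets $e$ of $\{1,\dots,v\}$, let
$$f_e=\sum_{s=1}^w\prod_{i\in e}X_{i,s}.$$
These forms are a block system, and every union of rows is closed.

**1. A union $T$ of at most $\ell$ rows is tame.** Consider a subfamily of $\mathcal F_T$ with $m\ge1$ forms. Then $w\ge2m+1$. Let $D\subset\mathbb C^T$ be the set where their gradients are linearly dependent.

A fixed nonzero linear combination of the forms is a sum of $w$ copies of one nonzero form, one copy for each column. Its gradient therefore vanishes in codimension at least $w$. As the combinations range over $\mathbb P^{m-1}$,
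$$\operatorname{codim}D\ge w-m+1\ge m+2.$$
Each component of the complex zero set has codimension at most $m$. It is thus not contained in $D$, and has codimension exactly $m$. The quotient ring over $\mathbb C$ is a complete intersection whose singular locus has codimension at least two. By Serre's criterion it is normal. Since the zero set is a cone, it is connected, and the ring is a domain. The real ideal is therefore prime.

Assign two columns to each $e$ in the subfamily, with different columns for different $e$. Put the indicator of $e$ in the first, and the same vector with one sign changed in the second. Set all other variables to zero. This point is a real zero of the subfamily. If $i\in e$ and $s$ is the first column of $e$, then $\partial f_{e'}/\partial X_{i,s}$ is nonzero there only for $e'=e$. So the Jacobian has rank $m$.

A prime ideal with a real zero at which the Jacobian rank equals its codimension is the vanishing ideal of its real zeros [4, Section 3.3]. Hence $T$ is tame, and Lemma 3.1 gives (H1) and (H2).

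**2. The sets $A_j$ pin $Y$.** Let $p\in P_{2j}$ be nonnegative on $Y$ and zero on $A_j$. Write $p=\sum_\beta p_\beta$, where $\beta$ records the degree in each row. Suppose that some $p_\beta$ does not vanish on $Y$, and choose a vertex $\beta$ of the convex hull of all such indices.

The set $Y$ is invariant under scaling each row separately, so (V) shows that $\beta$ is even. Hence $\beta$ involves at most $k$ rows. Their union $T$ has $|\mathcal F_T|\le1$, and is therefore triangular. By Lemma 3.4, $p$ vanishes on $Y\cap\mathbb R^T$. By scaling rows, so does $p_\beta$. But $p_\beta$ depends only on the variables in $T$, and the coordinate projection maps $Y$ into $Y\cap\mathbb R^T$. So $p_\beta$ vanishes on $Y$, a contradiction. This proves (H3). ∎

## 4. Application to symmetric tensor decomposition

### 4.1. Positive decompositions

We allow the objective to be random, as in [12, 17]. Theorem A is the case of a point mass.

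**Theorem 4.1.** *Let $\ell$ be even, with $d<\ell\le\ell_-$.*

1. *Let $\Psi$ be drawn from any Borel probability distribution on the polynomials with $d<\deg\Psi\le\ell$, and let $\delta>0$. There is a nonempty open set of decompositions of rank $r$, for each of which $\mathfrak p^*_\ell<\mathfrak p^*$ with probability at least $1-\delta$.*
2. *Let $\Psi$ be the trace objective, with $d<2d'\le\ell$. There is a nonempty open set of decompositions of rank $r$ and total weight less than $1$ on which*
$$\mathfrak p^*-\mathfrak p^*_\ell\ge\gamma,$$
*where $\gamma>0$ depends only on $k$ and $d'$.*

*In both cases, each decomposition in the open set is the only feasible measure of its problem (1.1).*

*Proof.* Take distinct interior points $a+t_jv$ of $S$, for $0\le j\le k$. Let $\mu_0$ give each of them weight $1/(2k+2)$.

For measures with $k+1$ atoms on this line, consider the map from nodes and weights to the moments of $1,t,\dots,t^{d+1}$. Its Jacobian at $\mu_0$ is invertible, by Hermite interpolation. So there is a smooth curve $\tau\mapsto\nu_\tau$ of such measures, passing through $\mu_0$ at $\tau=0$, along which the moments of degree at most $d$ are constant and the moment of $t^{d+1}$ increases by $\tau$.

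The derivative of this curve at $0$ is a combination of values and first derivatives at the $t_j$. It annihilates $1,\dots,t^d$ and equals $1$ on $t^{d+1}$. Therefore
$$\frac{\mathrm d}{\mathrm d\tau}\Big|_{\tau=0}\langle\nu_\tau,\Psi\rangle=\Delta(\Psi),$$
where $\Delta(\Psi)$ is the divided difference of $t\mapsto\Psi(a+tv)$ at $t_0,t_0,\dots,t_k,t_k$.

(1) For fixed $\Psi$, the quantity $\Delta(\Psi)$ is a polynomial in $(a,v,t_0,\dots,t_k)$. When all $t_j$ are zero it equals $\partial_v^{d+1}\Psi(a)/(d+1)!$, so it is not the zero polynomial. By Fubini's theorem, we can fix the line and the nodes so that $\Delta(\Psi)\ne0$ almost surely. For each such $\Psi$,
$$\min_{\pm}\,\langle\nu_{\pm\tau}-\mu_0,\Psi\rangle<-2\tau^2\|\Psi\|\tag{4.1}$$
for all small $\tau>0$. Hence (4.1) holds with probability at least $1-\delta$ for some fixed small $\tau$.

By Theorem 3.6, Proposition 2.3 applies to $\mu_0,\nu_\tau,\nu_{-\tau}$ with $\varepsilon=\tau^2$. On the resulting open set, (4.1) implies $\mathfrak p^*_\ell<\langle\mu,\Psi\rangle$. Remove from this set the proper algebraic subset excluded in Theorem 1.3. On what remains, $\mu$ is the only feasible measure, so $\mathfrak p^*=\langle\mu,\Psi\rangle$.

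(2) Take $a=0$, $v=e_1$ and $t_j=(j+1)/(k+2)$. On this line $\Psi=\sum_{i\le d'}t^{2i}$, whose derivative of order $d+1$ is positive for $t>0$. Thus $\Delta(\Psi)>0$. For a small $\tau>0$, the number
$$2\gamma=\langle\mu_0-\nu_{-\tau},\Psi\rangle$$
is positive. These choices depend only on $k$ and $d'$, and $\mu_0$ has mass $1/2$. Apply Proposition 2.3 with $\varepsilon$ small enough, and remove the same algebraic subset. ∎

Let $\ell^*(n,d,r)$ be the least even $\ell$ for which some objective with $d<\deg\Psi\le\ell$ makes (1.2) recover almost every decomposition of rank $r$.

**Corollary 4.2.** *For $n<c<N$,*
$$\ell_-<\ell^*(n,d,r)\le\ell_+ .$$
*In particular, for fixed $k$ and $n\to\infty$, with $c$ in this range:*

1. *if $c=n^{\beta+o(1)}$ with $1\le\beta\le k$, then $\ell^*=n^{(k-\beta)/(k-1)+o(1)}$;*
2. *$\ell^*$ is bounded if and only if $\limsup r/N<1$.*

*Proof.* The lower bound follows from Theorem 4.1. Since $N\le(n+1)n^{k-1}$, we have $\Lambda\ge2/3$, and so $\ell_+\ge4(k-1)+2\ge d+2$. The upper bound then follows from Theorem 1.3. Statement (1) uses the first term of $\ell_-$. For (2), the second term of $\ell_-$ and the upper bound show that $\ell^*$ is bounded exactly when $\Lambda$ is. As $N\sim n^k/k!$, this means that $\liminf c/N>0$. ∎

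The moment matrix in (1.2) has $\binom{n+\ell/2}{n}$ rows. Statement (2) therefore also characterizes when a relaxation of polynomial size in this hierarchy suffices.

**Example 4.3** ($d=4$). Here $N=\binom{n+2}{2}$, $\Lambda=n^2/c$ and $\ell_+\le8\Lambda+4$. Let $n$ be large. At rank $N-\lceil n^{3/2}\rceil$, the order needed lies between a constant multiple of $\sqrt n/\log n$ and $8\sqrt n+4$. At rank $\lfloor(1-\varepsilon)N\rfloor$, it lies between a constant multiple of $\varepsilon^{-1/4}$ and $16/\varepsilon+4$.

### 4.2. Real decompositions

For weights of either sign, [8, Section 3.2] minimizes
$$\langle\lambda_+,\Psi_+\rangle+\langle\lambda_-,\Psi_-\rangle$$
over $\lambda_\pm\in\mathcal L_\ell$. The constraints are $\lambda_+-\lambda_-=\mu$ on $\mathcal R_d$, and a bound on the total mass that exceeds $\sum_i|\omega_i|$. The program is then strengthened by requiring $\lambda_\pm$ to vanish on the multiples of the catalecticant kernel. For independent $\xi$ and nonzero weights, these multiples span $J_\ell(\xi)$.

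The lower bound applies to both versions. Let $\mu$ and $\lambda$ be given by the proof of Theorem 4.1 for $\Psi=\Psi_+$. By Proposition 2.3, $\lambda$ vanishes on $J_\ell(\xi)$ and has the same mass as $\mu$. So $(\lambda,0)$ is feasible and costs less than $(\mu,0)$.

The upper bound applies to the strengthened version. For generic $\xi$ and $\ell\ge\ell_+$, the proof of Theorem 1.3 shows that $\lambda_+$ and $\lambda_-$ are measures on the $\xi_i$. By independence, their difference is $\mu$.

## 5. Conclusion

For tensors of fixed even order $2k\ge4$ and rank $N-c$ with $c>n$, the order at which the Moment-SoS hierarchy recovers almost every positive decomposition is $(n^k/c)^{1/(k-1)}$, up to constants and a factor $\log(2c/n)$. For generic tensors of these ranks, the rate of [8] improves to exactness at order $\ell_+$. No choice of objective independent of the tensor achieves this at an order up to $\ell_-$, even with the kernel constraints.

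Three questions remain: (i) whether the logarithmic factor can be removed when $c/n\to\infty$; (ii) what order is needed for random atoms, since our open sets may have very small measure; and (iii) whether an objective computed efficiently from the tensor can lower the order.

## References

[1] M. Alekhnovich and A. A. Razborov, *Lower bounds for polynomial calculus: nonbinomial case*, Proc. Steklov Inst. Math., 242 (2003).

[2] B. J. Birch, *Forms in many variables*, Proc. Roy. Soc. London Ser. A, 265 (1962).

[3] A. T. Blomenhofer, S. Gribling, D. Henrion, M. Korda, P. Kumar, V. Magron, L. Slot, L. F. Vargas, and J. Vera, *Optimal degree bounds for sum-of-squares representations*, arXiv:2610.24638.

[4] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[5] L. Chiantini and C. Ciliberto, *Weakly defective varieties*, Trans. Amer. Math. Soc., 354 (2002).

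[6] A. Conca and V. Welker, *Lovász–Saks–Schrijver ideals and coordinate sections of determinantal varieties*, Algebra Number Theory, 13 (2019).

[7] R. E. Curto and L. A. Fialkow, *Solution of the truncated complex moment problem for flat data*, Mem. Amer. Math. Soc., 119 (1996).

[8] L. Gamertsfelder and B. Mourrain, *The effective countable generalized moment problem*, arXiv:2501.09385.

[9] F. Gesmundo, L. Kayser, and S. Telen, *Hilbert functions of chopped ideals*, J. Algebra (2025).

[10] S. Gharakhloo and V. Welker, *Hypergraph LSS-ideals and coordinate sections of symmetric tensors*, Comm. Algebra (2023).

[11] J.-T. Hsieh and P. K. Kothari, *Algorithmic thresholds for refuting random polynomial systems*, Proc. SODA, 2022.

[12] L. Huang, J. Nie, and J. Wang, *Moment-SOS relaxations for moment and tensor recovery problems*, arXiv:2404.18332.

[13] A. Iarrobino and V. Kanev, *Power Sums, Gorenstein Algebras, and Determinantal Loci*, Lecture Notes in Math. 1721, Springer, 1999.

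[14] S. Kang and H. Yang, *Simplicial regularizability of the pseudo-moment cone and Carathéodory-type atomic decomposition of moment matrices*, arXiv:2605.06854.

[15] P. K. Kothari, R. Mori, R. O'Donnell, and D. Witmer, *Sum of squares lower bounds for refuting any CSP*, Proc. STOC, 2017.

[16] M. Laurent, *Revisiting two theorems of Curto and Fialkow on moment matrices*, Proc. Amer. Math. Soc., 133 (2005).

[17] J. Nie, *The $\mathcal A$-truncated $K$-moment problem*, Found. Comput. Math., 14 (2014).

[18] B. Shi, J. Lindberg, and J. Kileel, *Efficient tensor decomposition via moment matrix extension*, arXiv:2506.22564.

[19] E. Skau and A. Szanto, *Gramian tensor decomposition via semidefinite programming*, arXiv:1708.02659.

[20] A. S. Wein, *Average-case complexity of tensor decomposition for low-degree polynomials*, arXiv:2211.05274.

## Appendix A. Pinning proofs

*Proof of Lemma 2.1.* Identify functions that agree on $Y$, and let $V_A=\{p\in V:p|_A=0\}$. Every element of the unit sphere of $V_A$ is negative somewhere on $Y$. By compactness, there is a finite set $E_1\supset A$ on which every nonzero element of $V_A$ takes a negative value. This gives (1).

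The restriction of $V_A$ to $E\setminus A$ is a subspace with no nonzero nonnegative vector. By Stiemke's theorem of the alternative, it is orthogonal to a vector $\sigma$ with positive entries. The functional $p\mapsto\sum_{y\in E\setminus A}\sigma_yp(y)$ vanishes on $V_A$, so on $V$ it is a linear combination of evaluations at points of $A$. Subtracting this combination gives the signed measure in (2). ∎

*Proof of Lemma 3.3.* We use induction on $m+j$. The case $m=1$ is clear. For $m\ge2$, the form $p$ vanishes on $X_1=0$ by induction. Being nonnegative, it equals $X_1^2p'$ for a nonnegative form $p'$.

If $j=1$, then $p'=p(e_1)=0$. If $j\ge2$, then $p'$ vanishes at $e_1+\beta$ for all $\beta\in\mathbb N^m$ with $|\beta|=j-1$. These points are the images of the $\beta$ under the invertible linear map
$$X\mapsto X+\frac{X_1+\dots+X_m}{j-1}\,e_1.$$
By induction, $p'=0$. ∎

## Appendix B. Random block systems

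Put
$$
u=2k^2,\qquad C=2^{2u+3}(4u)^k,\qquad\delta=\frac1{8C},\qquad a_k=\frac{\delta}{2+2\log_2(1/\delta)} .
$$

*Proof of Lemma 3.5.* Let $m=\lfloor\delta\Lambda\rfloor$. The hypothesis gives $\delta\Lambda\ge1$, so $m\ge\max\{1,\delta\Lambda/2\}$. Since $1\le n/\Lambda=(c/n)^{1/(k-1)}\le c/n$, we have $n\ge\Lambda\ge8C$ and
$$1\le\log_2(n/m)\le\big(1+\log_2(1/\delta)\big)\log_2(2c/n).$$
Consequently
$$\ell\le\ell\log_2(n/m)\le m.\tag{B.1}$$

Draw $2c$ independent, uniformly random ordered $u$-tuples of distinct variables. Cut each into $2k$ blocks of size $k$, which gives a block form. Define the *excess* of a collection of $j$ of these forms as $uj$ minus the number of variables that they use.

Reveal the $uj$ entries one at a time. Conditionally on the past, each repeats an earlier entry with probability at most $uj/(n-u)\le2uj/n$. Hence, for every integer $h\ge0$,
$$\Pr(\text{excess}\ge h)\le2^{uj}(2uj/n)^h.$$
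For $1\le j\le m$, we also have
$$
\binom{2c}{j}2^{uj}\Big(\frac{2uj}{n}\Big)^{kj}\le\Big(\frac{C\,c\,j^{k-1}}{n^k}\Big)^j=\big(C(j/\Lambda)^{k-1}\big)^j\le8^{-j}.
$$
We bound the probabilities of three bad events.

- Some collection of $j$ forms, with $1\le j\le m$, has excess at least $kj$. This has probability at most $\sum_j8^{-j}\le1/7$.
- Some collection of $m$ forms has excess at least $km-\ell$. By (B.1), this has probability at most $8^{-m}(n/m)^\ell\le1/4$.
- More than $c$ pairs of forms share at least $k$ variables. The expected number of such pairs is at most $2c^22^{2u}(4u/n)^k\le Cc/\Lambda^{k-1}\le c/8$. So this has probability at most $1/8$.

Fix an outcome that avoids all three events. Delete one form from each pair that shares at least $k$ variables, and keep exactly $c$ of the remaining forms. They are a block system $\mathcal F$.

Start from any set of at most $\ell$ variables. As long as some unused form has a block in the current set, use that form and add all its variables. Each step adds at most $u-k$ variables. After $m$ steps, the used forms would involve at most $\ell+(u-k)m$ variables, and so have excess at least $km-\ell$. The process therefore stops earlier, at a closed set $T$. The family $\mathcal F_T$ consists of the used forms, so $|\mathcal F_T|<m$.

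Consider any $j\ge1$ forms of $\mathcal F_T$. Their excess is less than $kj$. A variable that occurs in $s\ge2$ of them contributes $s-1\ge s/2$ to the excess. So shared variables occur fewer than $2kj$ times in total, and some form has fewer than $2k$ shared variables. One of its $2k$ blocks then meets no other form of the collection. Place this form last, with that block as its pivot, and repeat with the others. This shows that $T$ is triangular. ∎
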